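# Exponential Separations and Arbitrary Tuning Curves for Feature Subsampling in Random Forests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random forests differ from bagged trees in that each node examines only $K$ of the $p$ features. We ask how much this choice can change the amount of data needed to learn. We construct a problem with independent binary features and vanishing label noise that Breiman's regression forest learns from $p^9$ samples with $K=\lfloor p/3\rfloor$. On the same problem, bagging does essentially no better than a constant predictor with up to $2^{p-O(\sqrt p)}$ samples, however its trees are pruned. More generally, the error as a function of $K/p$ can follow any prescribed curve whose slope is at most a small multiple of $\sqrt{\log p}$. We also prove that this limit on the slope has the optimal order at polynomial sample sizes.

## 1 Motivation

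We consider regression with random forests [1], and in particular the number $K$ of candidate variables drawn at each node, often called *mtry*. Taking $K=p$ gives bagging [2]. What is gained by taking $K<p$, and how $K$ should be chosen, are long-standing questions [3, 4].

One explanation is that subsampling acts as a regularizer and helps mostly when the noise is large [5]. Later work shows that it can also reduce bias [6, 7], and studies its effect on population-level forests [8, 9] and on stability [10]. The general risk bounds of [11, 12] do not explain the gain, since they are best at $K=p$. Exponential lower bounds are known for greedy trees [13, 14], but those of [14] apply to bagging and random forests alike. To our knowledge, no superpolynomial gap in sample size has been proved between the two methods, and it is not known which shapes the error can take as a function of $K$.

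We answer both questions for the algorithm as it is run on data, with bootstrap samples, empirical splits and leaf values computed from the same points. Section 3 builds a family of problems in which the branch followed by a test point records an estimate of $K/p$. In Section 4, we show that:

1. the error can follow an arbitrary curve in $K/p$ with slope up to order $\sqrt{\log p}$;
2. any two fixed fractions $K/p$ can therefore be separated exponentially, in either direction;
3. on every problem, the depth of the trees limits how fast the error can vary with $K$, and our construction attains the order of this limit.

The first result is in the spirit of earlier constructions of arbitrary error patterns over feature subsets [15] and over dimensions in linear regression [16].

## 2 Random forests and feature subsampling

This section fixes the algorithm and relates its splits to population quantities.

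### 2.1 Tree growing and risk

Let $X$ be uniform on $\{-1,1\}^p$, let $Y\in\{-1,1\}$, and write $f(x)=E[Y\mid X=x]$. The training set consists of $n$ independent copies of $(X,Y)$. A **cell** of depth $d$ is a subcube obtained by fixing $d$ variables. The other variables are **free**.

Each tree is grown on its own bootstrap sample of size $n$. The points of this sample, counted with multiplicity, are **in-bag**. A variable is **admissible** in a cell if it takes both values on the in-bag points of the cell. Its impurity decrease is then
$$\Delta=\pi_+\pi_-(\bar Y_+-\bar Y_-)^2,$$
where $\pi_\pm$ and $\bar Y_\pm$ are the in-bag proportions and mean labels of the two halves. The Gini criterion ranks variables in the same way. Starting from the whole cube, a cell is processed as follows.

1. If it has fewer than $\nu$ in-bag points, it is a leaf.
2. Otherwise, $K$ of the $p$ variables are drawn uniformly without replacement. We say that they are **offered**. If none is admissible, the cell is a leaf.
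3. Otherwise, the cell is split on the admissible offered variable with the largest $\Delta$. Ties are broken by an independent random order.

The choice $\nu=1$ gives fully grown trees. Stopping at pure nodes would not change any prediction.

A tree $T$ predicts the in-bag mean label of the leaf containing $x$, and the forest $F$ averages $N_T$ trees. The **branch** of $x$ is the sequence of nodes containing $x$. We write $\gamma=K/p$ and
$$R=E\big[(F(X)-f(X))^2\big],\qquad R_{\rm abs}=E\,|F(X)-f(X)|.$$
The expectations are over the training set, the randomization and an independent test point $X$.

### 2.2 Slopes and masking

**Definition 1.** The **slope** of a free variable $X_j$ in a cell $C$ is $\sigma_j(C)=|E[YX_j\mid X\in C]|$. The **mass** of a cell of depth $d$ is $m(C)=n2^{-d}$.

**Proposition 1.** *For $p\ge3$, the following holds with probability at least $1-e^{-p}$, for all cells at once and with absolute constants.*

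- *The numbers of training points and of in-bag points in $C$ are both $m(C)+O(\sqrt{p\,m(C)}+p)$.*
- *If $m(C)\ge c_0p$, every free variable is admissible. Moreover, the in-bag mean label is within $O(\sqrt{p/m(C)})$ of $E[Y\mid X\in C]$, and each $\sqrt{\Delta_j}$ is within $O(\sqrt{p/m(C)})$ of $\sigma_j(C)$.*

(Proof in Appendix A)

In cells of large mass, the tree thus selects an offered variable of nearly maximal slope. A useful variable can then be *masked* by competitors with larger slopes [17, 18].

We will also use sums of the form $A_1+A_1A_2+A_1A_2A_3+\cdots$, in which each variable acquires a slope once its predecessors are fixed. These are the staircases of [19], and an instance of the chaining pattern of [18].

## 3 Problems with a prescribed tuning curve

Fix $\gamma_0\in(0,1)$ and a Lipschitz function $\rho:[0,1]\to[0,1]$, extended by $\rho(t)=\rho(0)$ for $t<0$. Throughout, $p$ is large in terms of $\gamma_0$. Put
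$$\ell=\Big\lfloor\frac{\gamma_0^2\log_2p}{100}\Big\rfloor,\qquad L=\Big\lceil\frac{4\ell}{\gamma_0}\Big\rceil,\qquad q=\lceil\sqrt p\,\rceil,$$
$$\theta=p^{-5/2},\qquad \tau=p^{-7/2},\qquad \eta=2p^{-5/4}.$$
The $p$ variables are divided as follows.

| Role | Variables |
|---|---|
| signal | $U,V$ |
| switch | $S$ |
| two chains | $A_1,\dots,A_{3\ell}$ and $B_1,\dots,B_{4\ell}$ |
| strong fillers | $W_1,\dots,W_{2L}$ |
| weak fillers | $W'_1,\dots,W'_q$ |
| noise | $q$ variables that do not appear in $f$ |
| decoys | all remaining variables $Z_k$, at least $p-3q$ of them |

Let $\omega(x)=\sum_{k=1}^{\ell}2^{-k}(1+A_k)/2$. It is uniform on the multiples of $2^{-\ell}$ in $[0,1)$.

**Definition 2.** A pair of integers $(r,s)$ is **armed** for $x$ if $\ell<r\le2\ell$, $0\le s\le4\ell$ and $\omega(x)<\rho(1-s/r)$.

With the convention $B_0=1$, define
$$g=\sum_{(r,s)\text{ armed}}A_rB_s\prod_{k=r+1}^{3\ell}(1+A_k)\prod_{k=s+1}^{4\ell}(1+B_k),$$
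$$h=\theta\Big(4Sg+3\sum_{i=1}^{3\ell}A_1\cdots A_i+2\sum_{j=1}^{4\ell}B_1\cdots B_j+\sum_kW_k\Big)+\tau\Big(2U+\sum_kW'_k\Big).$$
The problem $P_\rho$ has regression function
$$f=(1-\eta)\,UV+p^{1/4}\theta\,S\sum_kZ_k+h.\tag{1}$$

Summing two geometric series gives $|g|\le2^{6\ell+1}$, hence
$$|h|=O(p^{0.06}\theta).\tag{2}$$
The last two terms of (1) therefore total at most $\eta$ in absolute value, and $|f|\le1$. At every $x$, the label equals $UV$ with probability at least $1-\eta$. The best constant predictor has squared risk $1-o(1)$.

**Definition 3.** A cell is **regular in state $(i,j)$** if its fixed variables are exactly $A_1,\dots,A_i$, $B_1,\dots,B_j$ and some set of fillers.

**Proposition 2.** *In a regular cell $C$ in state $(i,j)$, the number $G=E[g\mid X\in C]$ is an integer, and the free variables have the following slopes.*

| $S$ | $A_{i+1}$ | $B_{j+1}$ | $W_k$ | $U$ | $W'_k$ | all others |
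|---|---|---|---|---|---|---|
| $4\theta\lvert G\rvert$ | $3\theta$ | $2\theta$ | $\theta$ | $2\tau$ | $\tau$ | $0$ |

*Furthermore, for every $x\in C$:*

*(i) if $(i,j)$ is armed for $x$, then $G\ne0$;*

*(ii) if $G\neq0$, then some pair $(r,s)$ armed for $x$ satisfies $r\le i$, $s\le j$, and $A_{r+1},\dots,A_i,B_{s+1},\dots,B_j$ all equal $1$.*

(Proof in Appendix B)

Along a branch, the first chain advances whenever its next variable is offered, which happens at rate $\gamma$. The second has lower priority and advances at rate about $\gamma(1-\gamma)$. The quantity $1-j/i$ therefore estimates $\gamma$. The function $g$ gives the switch a slope when $\rho$, evaluated at this estimate, exceeds $\omega(x)$. Once the switch is tested, the decoys mask $U$ until the data run out.

**Example 1.** Suppose $\rho(1)=1$ and splits follow the population slopes. With $K=p$, every branch tests $A_1,\dots,A_{\ell+1}$, reaches the armed state $(\ell+1,0)$, and tests $S$. It then tests all the decoys before $U$.

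## 4 Theoretical analysis

We first show that the error on $P_\rho$ follows $\rho$. We then bound how fast the error can vary with $K$ on an arbitrary problem.

### 4.1 Universality

Given $\gamma_0,\delta\in(0,1)$, there are $c>0$ and $p_0$ such that the next two propositions hold whenever $p\ge p_0$, $K\ge\gamma_0p$, and $\rho$ has Lipschitz constant at most $c\sqrt{\log p}$. Both concern a single tree trained on $P_\rho$, and the set
$$\mathcal B=\{x:\omega(x)<\rho(\gamma)\}.$$
Its probability is within $2^{-\ell}$ of $\rho(\gamma)$.

**Points on which the signal is missed.** The main difficulty is the lower part of the tree, where sampling noise determines the splits.

**Proposition 3.** *For every $n\le2^{p-4q}$ and every $\nu$,*
$$P(X\in\mathcal B\text{ and the branch of }X\text{ tests }U\text{ or }V)\le3\delta.$$
(Proof in Appendix D)

**Points on which the signal is found.** Outside $\mathcal B$, a typical branch avoids the switch and tests both signal variables within $O(\log p)$ levels.

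**Proposition 4.** *For every $n\ge p^9$ and every $\nu\le p^8$,*
$$E\big[\mathbf 1\{X\notin\mathcal B\}\,|T(X)-UV|\big]\le6\delta.$$
(Proof in Appendix E)

Combining them gives the main result.

**Theorem 1.** *For all $\gamma_0,\varepsilon\in(0,1)$, there are $c>0$ and $p_0$ with the following property. Let $p\ge p_0$, and let $\rho:[0,1]\to[0,1]$ have Lipschitz constant at most $c\sqrt{\log p}$. Then on $P_\rho$, for every $K\ge\gamma_0p$ and every number of trees:*

*(a) If $n\le2^{p-4q}$, then $R\ge\rho(\gamma)-\varepsilon$. This remains true if the trees are pruned in any way and given arbitrary leaf values in $[-1,1]$.*

*(b) If $p^9\le n\le2^{p-4q}$ and $\nu\le p^8$, then $|R_{\rm abs}-\rho(\gamma)|\le\varepsilon$ and $R\le2\rho(\gamma)+\varepsilon$. If also $\nu\ge p^2$, then $|R-\rho(\gamma)|\le\varepsilon$.*

*(c) If $\rho(\gamma)=0$ and $\nu\le p^8$, then $R\le\varepsilon$ for all $n\ge p^9$.*

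(Proof in Appendix F)

**Corollary 1.** *Let $\Gamma_0$ and $\Gamma_1$ be disjoint nonempty compact subsets of $(0,1]$. There is a sequence of problems, with uniform binary features and label noise $O(p^{-5/4})$, on which forests of fully grown trees satisfy*
$$R=o(1)\quad\text{if }K/p\in\Gamma_0\text{ and }n\ge p^9,$$
$$R\ge1-o(1)\quad\text{if }K/p\in\Gamma_1\text{ and }n\le2^{p-4\lceil\sqrt p\rceil}.$$
(Proof in Appendix F)

**Discussion.** Taking $\Gamma_0=[0.3,0.4]$ and $\Gamma_1=\{1\}$ separates the default $K=\lfloor p/3\rfloor$ from bagging. Exchanging the two sets reverses the separation. The exponent $p-o(p)$ is the largest possible, because fully grown bagged trees separate all distinct in-bag points and are accurate once $n/2^p\to\infty$. With duplicated features, the default $K=\sqrt p$ is also separated from bagging (Appendix F).

The noise vanishes in these problems, and by part (a) no pruning or shrinkage repairs bagging. The benefit of feature subsampling therefore cannot always be reproduced by regularizing bagged trees. The error can also have any fixed number of separate valleys in $K$, so a local search over $K$ has no general guarantee.

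### 4.2 Resolution

The next result requires no assumption on the features. For real features, each variable is scored by its best threshold.

**Theorem 2.** *Consider any distribution with $Y\in[-1,1]$, and any $n$, $\nu$ and $N_T$. Let $1\le K<K'\le p$, and let $\bar D$ be the expected depth of the leaf containing $X$ in a tree grown with $K'$. Then*
$$|R(K)-R(K')|\le6\,\frac{K'-K}{\sqrt{KK'}}\,\sqrt{\frac{(\bar D+1)(p+1)}{p+1-K'}}.$$
*For uniform binary features, $\bar D\le\log_2n$.* (Proof in Appendix G)

**Discussion.** With uniform binary features and polynomial $n$, the risk is $O(\sqrt{\log p})$-Lipschitz in $K/p$ on $[\gamma_0,1-\gamma_0]$. A fall from nearly $1$ to nearly $0$ thus needs an interval of length $\Omega(1/\sqrt{\log p})$, and Theorem 1 produces such a fall on an interval of that order.

Theorem 2 also gives a guarantee for tuning. For trees of depth at most $D$, a geometric grid of $O(\varepsilon^{-1}\sqrt{D+1}\,\log p)$ values contains one whose risk is within $\varepsilon$ of the best $K\le p/2$.

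## 5 Conclusions and future work

The number of candidate variables can decide whether a forest needs polynomially many samples or $2^{p-o(p)}$ of them. Apart from a smoothness constraint set by the depth of the trees, its effect on the error can take essentially any shape.

These are worst-case asymptotic statements. The problems are artificial, $p_0$ is very large, and we did not optimize the exponent $9$. For fully grown trees, we determine the absolute error up to $\varepsilon$ but the squared error only up to a factor of two. Our lower bounds concern averaged predictions and do not cover majority voting, which a small fraction of successful trees might sway. A similar separation for the vote remains open, as do natural conditions under which the error is unimodal in $K$.

# Supplementary material

All $o(\cdot)$ terms refer to $p\to\infty$ with $\gamma_0$ and $\delta$ fixed. They are uniform in the other parameters.

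## A Proof of Proposition 1

By Bernstein's inequality, a binomial variable of mean $\mu$ deviates from $\mu$ by more than $\sqrt{6p\mu}+3p$ with probability at most $2e^{-3p}$. Apply this to the $2\cdot3^p$ events $\{X\in C,Y=y\}$, first for the training sample and then, conditionally on it, for the bootstrap sample. The total failure probability is at most $8\cdot3^pe^{-3p}\le e^{-p}$.

Outside the failure event, both counts of $\{X\in C,Y=y\}$ equal
$$m(C)\,P(Y=y\mid X\in C)+O\big(\sqrt{p\,m(C)}+p\big).$$
This proves the first claim.

Now let $m(C)\ge c_0p$ with $c_0$ large, and put $\xi=\sqrt{p/m(C)}$. Taking ratios shows that the in-bag means in $C$ and in each of its halves are within $O(\xi)$ of the population means, and that $\pi_\pm=\frac12+O(\xi)>0$. The population means of the two halves differ by $2\sigma_j(C)$. Hence $\sqrt{\Delta_j}=\sigma_j(C)+O(\xi)$. ∎

## B Proof of Proposition 2

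The free variables are independent uniform signs. A monomial therefore contributes to the slope of a variable only when that variable is its sole free factor.

In a regular cell, $UV$ and each $SZ_k$ have two free factors and contribute nothing. Since $S$ is free and $g$ does not involve $S$, the term $Sg$ contributes only to the slope of $S$. The only chain monomials with exactly one free factor are $A_1\cdots A_{i+1}$ and $B_1\cdots B_{j+1}$. Adding the linear terms gives the table.

Whether $(r,s)$ is armed depends only on $A_1,\dots,A_\ell$. If $r>i$, the term of $g$ indexed by $(r,s)$ is odd in the free variable $A_r$, so its conditional mean is zero. The same holds for $s>j$, using $B_s$. Each free factor $1+A_k$ or $1+B_k$ has mean one. Thus
$$G=\sum_{\substack{(r,s)\text{ armed}\\ r\le i,\ s\le j}}A_rB_s\prod_{k=r+1}^{i}(1+A_k)\prod_{k=s+1}^{j}(1+B_k).$$
This formula proves (ii). All its terms are even integers except the term $(r,s)=(i,j)$, which is $\pm1$ when present. In that case $G$ is odd, which proves (i). ∎

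## C The first levels of a branch

### C.1 A typical event

Attach an independent candidate set and tie-breaking order to every cell. We use only two properties of these draws.

- **(P1)** Their law is invariant under permutations of the variables.
- **(P2)** The probability that none of $k$ given variables is offered is at most $(1-\gamma)^k$. Equality holds for $k=1$, and holds up to $O(1/p)$ for $k=2$.

Property (P2) holds because the probability in question is $\prod_{i<k}(1-K/(p-i))_+$.

Let $Q_0,Q_1,\dots$ be the candidate sets along the branch of $X$, continued by independent draws beyond the leaf. Each step enters a new cell, so these sets are i.i.d. and independent of $X$, the training set and the bootstrap. The same view of a branch is developed for population trees in [9].

Define a walk $(I_d,J_d)$ starting at $(0,0)$. At step $d$, increase $I$ if $A_{I_d+1}\in Q_d$. Otherwise, increase $J$ if $B_{J_d+1}\in Q_d$. Once either chain is exhausted, continue with auxiliary steps of the same law. The increments are i.i.d. By (P2), $I$ increases with probability $\gamma$, and $J$ with probability $\beta=\gamma(1-\gamma)+O(1/p)$.

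Put $M=\lceil\sqrt\ell\,\rceil$ and $H=\lfloor\frac14\log_2p\rfloor$, so that $H>2L$. Let $\mathcal E$ be the intersection of the following events.

- **(E1)** The conclusions of Proposition 1 hold.
- **(E2)** For all $d\le L$, both $|I_d-\gamma d|$ and $|J_d-\beta d|$ are at most $\sqrt{L/\delta}$.
- **(E3)** Neither chain of $X$ contains $M$ consecutive ones, and $|\omega(X)-\rho(\gamma)|>\delta$.
- **(E4)** Along the branch, the candidate set contains a free strong filler at each depth less than $L$, a free weak filler at each depth less than $H$, and a free decoy whenever at least $q$ decoys are free.
- **(E5)** Among $Q_0,\dots,Q_{L-1}$, no $\ell$ consecutive sets all omit $S$. More than $3L$ of $Q_L,\dots,Q_{H-L-1}$ contain $U$. At least one of $Q_{H-L},\dots,Q_{H-1}$ contains $V$.

By Kolmogorov's maximal inequality, (E2) fails with probability at most $\delta/2$. Event (E3) fails with probability at most $7\ell2^{-M}+2\delta+2^{-\ell}$. By (P2), event (E4) fails with probability at most
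$$L(1-\gamma_0)^L+H(1-\gamma_0)^{q-H}+p(1-\gamma_0)^q=o(1).$$

In (E5), the conditions on $S$ and $V$ fail with probability at most $L(1-\gamma_0)^\ell+(1-\gamma_0)^L=o(1)$. The count for $U$ is binomial with mean at least $\gamma_0(H-2L)\ge17\ell/\gamma_0-3$, whereas $3L\le12\ell/\gamma_0+3$. By Chebyshev's inequality, this condition also fails with probability $o(1)$. Altogether,
$$P(\mathcal E^c)\le\tfrac52\delta+o(1).\tag{3}$$

### C.2 Testing or avoiding the switch

Let $D$ be the first time at which $I_D=3\ell$. On $\mathcal E$, we have $I_L\ge4\ell-\sqrt{L/\delta}\ge3\ell$, so $D\le L$. For $d\le D$, (E2) gives
$$|J_d-(1-\gamma)I_d|\le3\sqrt{L/\delta}.$$
In particular $J_d<4\ell$, so no auxiliary step is used before time $D$.

Suppose that $r>\ell$, $0\le I_d-r<M$ and $0\le J_d-s<M$ for some $d\le D$. Then
$$\Big|1-\frac sr-\gamma\Big|\le\frac{3\sqrt{L/\delta}+M}{\ell}\le\frac{c_1}{\sqrt{\log p}},$$
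where $c_1$ depends only on $\gamma_0$ and $\delta$. We take $c=\delta/c_1$ in Section 4.1. All such pairs then satisfy
$$|\rho(1-s/r)-\rho(\gamma)|\le\delta.\tag{4}$$

**Lemma 1.** *Suppose that $\mathcal E$ holds, and that cells of depth less than $L$ have mass at least $p^{13/2}$ and at least $\nu$ in-bag points.*

- *If $X\in\mathcal B$, the branch tests only chain variables and strong fillers until it tests $S$, which it does at a depth less than $D$.*
- *If $X\notin\mathcal B$, its node at depth $D$ is regular in state $(3\ell,J_D)$.*

*Proof.* Suppose the node at depth $d<D$ is regular in state $(I_d,J_d)$, as the root is. By (E1), each $\sqrt{\Delta_j}$ is within $O(p^{-11/4})=o(\theta)$ of the corresponding slope. Also $\tau=o(\theta)$. By Proposition 2, the winner is the first offered item in the following list: $S$ (only if $G\ne0$), $A_{I_d+1}$, $B_{J_d+1}$, a free strong filler. The last item is always available by (E4). By induction, the branch follows the walk until it tests $S$ or reaches depth $D$.

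If $X\in\mathcal B$, then $\omega(X)<\rho(\gamma)-\delta$ by (E3). By (4), the state $(I_d,J_d)$ is armed whenever $\ell<I_d\le2\ell$. These times form an interval of length at least $\ell$ before $D$. By (E5), $S$ is offered at one of them, and by Proposition 2(i) it wins there unless it has already been tested.

If $X\notin\mathcal B$, then $\omega(X)>\rho(\gamma)+\delta$. Suppose $G\ne0$ at some depth $d<D$. Proposition 2(ii) and (E3) give an armed pair with $0\le I_d-r<M$ and $0\le J_d-s<M$. This contradicts (4). Hence $S$ is not tested before depth $D$. ∎

## D Proof of Proposition 3

We may take $\nu=1$, since a larger $\nu$ only shortens the branch. We first treat cells of small mass. Comparing signal variables with noise variables by symmetry is an idea also used in [14].

**Lemma 2.** *Let $d\ge0$ satisfy $n2^{-d}\le p^{27/4}$. Consider the event that the branch of $X$ tests no signal or noise variable at depths less than $d$, but tests a signal variable later. This event has probability $o(1)$.*

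*Proof.* For $\Lambda\in\{U,V\}$, grow a tree $T^\Lambda$ with the same data and draws, under two restrictions. The other signal variable is never eligible. The variable $\Lambda$ and the noise variables are eligible only from depth $d$ on.

Removing losing candidates does not change a winner. So if the event occurs and $\Lambda$ is the first signal variable tested, the branch of $X$ in $T^\Lambda$ also tests $\Lambda$. It suffices to show that the latter has probability $o(1)$.

Let $\mathcal F$ be generated by all the randomness except the training columns $U$ and $V$. The node $C$ at depth $d$ on the branch in $T^\Lambda$ is $\mathcal F$-measurable. If the branch ends earlier, it does not test $\Lambda$. Given $\mathcal F$, the rest of the branch depends only on the entries of column $\Lambda$ in the training rows that lie in $C$. By Proposition 1, there are at most $2p^{27/4}$ such rows, except with probability $e^{-p}$.

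Write $f=(1-\eta)UV+2\tau U+f_0$, where $f_0$ involves neither $U$ nor $V$, and $|f_0|\le\frac12$. Given $\mathcal F$, the training pairs $(U_i,V_i)$ are independent, with probabilities proportional to
$$1+Y_i\big((1-\eta)uv+2\tau u+f_0(X_i)\big).$$
It follows that
$$E[V_i\mid\mathcal F]=0,\qquad |E[U_i\mid\mathcal F]|=\frac{2\tau}{1+Y_if_0(X_i)}\le4\tau.$$

Replace column $\Lambda$ by fresh uniform signs, and call the resulting restricted tree $\widetilde T$. A sign of mean $\mu$ has Kullback–Leibler divergence at most $\mu^2$ from a uniform sign. By Pinsker's inequality, applied to the rows in $C$, the replacement changes the probability of testing $\Lambda$ by at most
$$e^{-p}+O(\tau p^{27/8})=O(p^{-1/8}).$$

In $\widetilde T$, the variable $\Lambda$ and the $q$ noise variables are exchangeable. Indeed, their columns are uniform and independent of everything else, the test point is uniform, they have the same eligibility, and (P1) holds. The probability of testing $\Lambda$ is therefore at most $1/(q+1)$ times the expected number of splits on the branch from depth $d$ on.

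Given $\widetilde T$ and $C$, the test point is uniform on $C$. A leaf lying $k$ levels below $C$ is reached with probability $2^{-k}$. The expected number of further splits thus equals the entropy, in bits, of the leaf reached. Every leaf contains a training row, so this entropy is at most $\log_2$ of the number of rows in $C$. No branch has more than $p$ splits. The probability of testing $\Lambda$ in $\widetilde T$ is therefore at most
$$\frac{\log_2(2p^{27/4})+pe^{-p}}{q+1}=o(1).\qquad∎$$

*Proof of Proposition 3.* If $n\le p^{27/4}$, apply Lemma 2 with $d=0$.

Otherwise, let $d$ be the least integer with $n2^{-d}<p^{13/2}$. Then $2^d>p^{1/4}$, so $L<d\le\log_2n\le p-4q$. Cells of depth less than $d$ have mass at least $p^{13/2}$. On $\mathcal E\cap\{X\in\mathcal B\}$, Lemma 1 shows that the branch tests $S$ at a depth less than $L$, after testing only chain variables and strong fillers.

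Consider any cell in which $S$ is fixed and $U,V$ are free. By (1) and (2), every free decoy has slope $p^{1/4}\theta$, and every other free variable has slope $O(p^{0.06}\theta)$. At depths less than $d$, at least $(p-3q)-(p-4q)=q$ decoys are free. One of them is offered by (E4), and a decoy wins by (E1).

On $\mathcal E\cap\{X\in\mathcal B\}$, the branch therefore tests no signal or noise variable at depths less than $d$. By (3) and Lemma 2, the probability in the proposition is at most $\frac52\delta+o(1)\le3\delta$. ∎

## E Proof of Proposition 4

**Both signal variables are tested.** Work on $\mathcal E\cap\{X\notin\mathcal B\}$. Cells of depth at most $H$ have mass at least $p^{35/4}$. By (E1), they have more than $\nu$ in-bag points, and each $\sqrt{\Delta_j}$ is within $O(p^{-31/8})=o(\tau)$ of the corresponding slope.

By Lemma 1, the node at depth $D\le L$ is regular with $i=3\ell$. Every regular cell containing $X$ with $i=3\ell$ has $G=0$. This follows from Proposition 2(ii) and (E3), since armed pairs have $3\ell-r\ge\ell\ge M$.

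At depths less than $H$, a free weak filler is offered, so the winner has nonzero slope. The nodes therefore remain regular until $U$ is tested. Until then, each time $U$ is offered, the winner is $U$, the next variable of the second chain, or a strong filler. There are at most $4\ell+2L\le3L$ variables of the last two kinds. By (E5), $U$ is tested at a depth less than $H-L$.

Once $U$ is fixed and while $V$ is free, $V$ has slope $1-\eta$ and all other slopes are at most $\eta$. So $V$ is tested the next time it is offered, which by (E5) happens at a depth less than $H$.

**The resulting leaves are accurate.** Let $N(C)$ be the number of in-bag points in a leaf $C$, and let $N^*(C)$ count those with $Y\ne UV$. Every leaf has $N(C)\ge1$. Under (E1), it also has $N(C)\ge m(C)/2$ unless $m(C)=O(p)$. In both cases,
$$\frac{P(X\in C)}{N(C)}=\frac{m(C)}{nN(C)}=O(p/n).$$

On a leaf where $U$ and $V$ are fixed, $|T-UV|=2N^*(C)/N(C)$. Under (E1), these leaves contribute at most $O(p/n)\sum_CN^*(C)$ to the mean of $|T(X)-UV|$ over $X$. The sum counts in-bag points with $Y\ne UV$, so its expectation is at most $\eta n$.

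Since $|T-UV|\le2$, the quantity in the proposition is at most $2P(\mathcal E^c)+O(p\eta)\le5\delta+o(1)\le6\delta$. ∎

## F Proofs of Theorem 1 and Corollary 1

**Theorem 1.** Take $\delta=\varepsilon/25$. Since $|f-UV|\le2\eta$, replacing $f$ by $UV$ changes both risks by $o(1)$.

For each tree, let $T'(x)=T(x)$ if the branch of $x$ tests neither $U$ nor $V$, and let $T'(x)=0$ otherwise. Let $F'$ be the average of these functions. Neither $F'(x)$ nor membership in $\mathcal B$ depends on the signal coordinates of $x$. Using $|F'-UV|=1-F'UV$, we obtain
$$E[\mathbf 1_{\mathcal B}|F'-UV|]=P(\mathcal B),\qquad E[\mathbf 1_{\mathcal B}(F'-UV)^2]=P(\mathcal B)+E[\mathbf 1_{\mathcal B}F'^2].\tag{5}$$

For $n\le2^{p-4q}$, Proposition 3 gives $E[\mathbf 1_{\mathcal B}|F-F'|]\le3\delta$. Replacing $F'$ by $F$ thus changes the left sides of (5) by at most $3\delta$ and $12\delta$ respectively. Since $P(\mathcal B)=\rho(\gamma)+o(1)$, this proves (a). Pruning only shortens branches, and the leaf values entered only through the bound $|T|\le1$.

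For $n\ge p^9$ and $\nu\le p^8$, Proposition 4 gives
$$E[\mathbf 1_{\mathcal B^c}|F-UV|]\le6\delta,\qquad E[\mathbf 1_{\mathcal B^c}(F-UV)^2]\le12\delta.$$
If $\rho(\gamma)=0$, then $\mathcal B$ is empty, and (c) follows. Together with (5) and $F'^2\le1$, these bounds also give the first two claims of (b).

Finally, let $\nu\ge p^2$. Each leaf is the root or a child of a node with at least $p^2$ in-bag points. Under (E1), its mass is therefore at least $p^2/4$. If $U$ and $V$ are free in the leaf, its population mean is at most $\eta$ in absolute value, so its prediction is $O(p^{-1/2})$. Hence $E[F'^2]\le E[T'^2]=o(1)$, and (5) gives the last claim of (b). ∎

**Corollary 1.** Choose $0<\gamma_0<\min(\Gamma_0\cup\Gamma_1)$ and
$$\rho(t)=\frac{\operatorname{dist}(t,\Gamma_0)}{\operatorname{dist}(t,\Gamma_0)+\operatorname{dist}(t,\Gamma_1)}.$$
Its Lipschitz constant does not depend on $p$, and $P_\rho$ does not depend on $\varepsilon$. Parts (a) and (c) therefore apply for every $\varepsilon>0$ once $p$ is large. ∎

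**The square-root default.** Replace each variable by $p$ identical copies, so that there are $p'=p^2$ columns, and draw $\sqrt{p'}=p$ columns at each node. Call a variable offered if one of its copies is drawn. Property (P1) still holds.

The probability that none of $k$ given variables is offered is
$$a_k=\prod_{i<p}\Big(1-\frac{kp}{p^2-i}\Big)_+.$$
Bernoulli's inequality gives $a_k\le a_1^k$. Moreover, $a_1=e^{-1}+O(1/p)$ and $a_2=e^{-2}+O(1/p)$. So (P2) holds with $\gamma=1-a_1$, and the proofs above apply unchanged. Bagging still has $\gamma=1$.

With $\Gamma_0=[0.6,0.7]$ and $\Gamma_1=\{1\}$, the square-root forest learns from $p'^{\,9/2}$ samples, whereas bagging needs $2^{(1-o(1))\sqrt{p'}}$.

## G Proof of Theorem 2

Fix the training set, the bootstrap sample, the test point and the tie-breaking orders. At each node, rank all $p$ variables by impurity decrease, with inadmissible variables last. The action at the node is determined by the rank of the best offered variable. This rank has a law $\mu_K$ that depends only on $p$ and $K$, a fact also used in [20].

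Scan the variables in rank order. If $k$ variables remain and none of the earlier ones was offered, the next is offered with probability $K/k$. Under $\mu_{K'}$, this stage is reached with probability $\binom k{K'}/\binom p{K'}$.

The divergence between Bernoulli laws satisfies $\mathrm{kl}(a\|b)\le(a-b)^2/(b(1-b))$. The chain rule then gives
$$\mathrm{KL}(\mu_{K'}\|\mu_K)\le\sum_{k=K'}^p\frac{\binom k{K'}}{\binom p{K'}}\,\frac{(K'-K)^2}{K(k-K)}.$$
We have $k-K\ge k-K'+1$, together with
$$\frac{1}{k-K'+1}\binom k{K'}=\frac1{K'}\binom k{K'-1},\qquad\sum_{k\le p}\binom k{K'-1}=\binom{p+1}{K'}.$$
Therefore
$$\mathrm{KL}(\mu_{K'}\|\mu_K)\le\kappa:=\frac{(K'-K)^2(p+1)}{KK'(p+1-K')}.$$

The branch reads independent ranks until a bounded stopping time, which is at most its depth plus one. By the chain rule again, the divergence between the two laws of the stopped sequence is at most $\kappa$ times the expected number of ranks read under $K'$.

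Apply Pinsker's inequality, and then Jensen's inequality over the quantities fixed at the start. The total variation distance between the two laws of $T(X)$, given the training set and $X$, has expectation at most
$$v=\sqrt{(\bar D+1)\kappa/2}.$$

Let $\bar T$ be the conditional mean of $T(X)$ given the training set and $X$. The trees are conditionally i.i.d., so
$$R=\Big(1-\frac1{N_T}\Big)E(\bar T-f)^2+\frac1{N_T}E(T-f)^2.$$
All of $T$, $\bar T$ and $f$ lie in $[-1,1]$. Passing from $K$ to $K'$ thus changes $\bar T$ by at most $2v$ on average, and changes the two expectations by at most $8v$ and $4v$. Since $8v\le6\sqrt{(\bar D+1)\kappa}$, the bound follows.

For uniform binary features, a leaf of depth $d$ has probability $2^{-d}$. The mean depth of a tree is then the entropy of its leaf distribution. A tree has at most $n$ leaves, so $\bar D\le\log_2n$. ∎
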